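# A Short Proof of the Extension Theorem for Fuzzy Petri Nets That Compute With Words

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fuzzy Petri nets for computing with words (FPNCWs) were introduced by Cao and Chen as a concurrent model whose transitions are labeled by fuzzy sets. Their main theorem concerns a net that has been extended to finitely many new words by Mamdani inference, and it expresses the state transition function of this net through that of the original one. In this paper, we prove the theorem in full by a chain of three equalities between fuzzy sets, with no case analysis on places. The point is that transitions with the same input places leave the same tokens untouched, and these tokens absorb every scaled copy of themselves. The proof remains valid when an arbitrary $t$-norm replaces the minimum as the scaling operation. We also give a short inductive proof that FPNCWs and max-min fuzzy automata over a finite set of words accept the same languages.

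## I. INTRODUCTION

PEOPLE describe most processes with terms such as *large* or *almost large*, and Zadeh's paradigm of computing with words (CW) [11] takes such terms as the objects of computation. Ying [10] brought the paradigm into the formal theory of computing by letting a fuzzy automaton read fuzzy subsets of an alphabet. Cao, Ying, and Chen [3] then studied automata that are specified on a few words only, and used fuzzy inference to extend them to all words.

To accommodate concurrency, Cao and Chen [2] replaced automata by fuzzy Petri nets for computing with words (FPNCWs). Their extension algorithm adds transitions for finitely many new words and obtains the weights of these transitions by Mamdani inference [7]. The main theorem [2, Theorem 1] says what the resulting net does. An old transition fires as before. A new transition yields a max-min combination of the markings that the related old transitions would yield, joined with the current marking outside its input places. It is also shown in [2] that FPNCWs have the same language expressiveness as fuzzy automata over a finite set of words.

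The only proof of the main theorem that we know of is the original one. After evaluating the inference, it fixes a place and treats three cases: the place is not an input, is both an input and an output, or is an input only. The first case takes a chain of nine equalities, in which the current marking is distributed over a minimum and later factored out again. The second takes a chain of six equalities and an auxiliary set of transitions that depends on the place.

This paper replaces all three cases by one short computation. We write the result of a firing as

$$K\cup\mu\cdot D,$$

where $K$ consists of the untouched tokens, $\mu$ is the degree of the consumed tokens, and $D$ lists the output weights. A new transition has the same $K$ and $\mu$ as the old transitions from which it is inferred, and its $D$ is a max-min combination of theirs. The theorem follows because $h\cdot K\subseteq K$ for every $h\in[0,1]$. No result of [2] is assumed.

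Writing a firing as one equation between markings is a classical idea. The expression above is the fuzzy form of the rule "delete the input places, then add the output places" for safe nets. State equations are surveyed in [8], and were derived for rule-based fuzzy Petri nets by Chun and Bien [4]. The evaluation of the inference is also standard. It opens the proof in [2], has a counterpart for automata in [3], and is derived again below. What is new here is the use of the decomposition, with absorption, in place of the rest of the original proof.

Section II fixes the model. Section III describes the extension and states the theorem. Section IV treats language expressiveness, and Section V compares the proofs. All proofs are collected in Appendix I.

## II. THE PETRI NET MODEL OF COMPUTING WITH WORDS

We first set up the notation for fuzzy sets and then recall the nets of [2].

### A. Fuzzy Sets

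A *fuzzy subset* of $X$ is a function $A:X\to[0,1]$, and $\mathcal F(X)$ is the set of all of them. We write $\vee$ for supremum and $\wedge$ for infimum. An empty supremum is $0$ and an empty infimum is $1$. Union, intersection, and inclusion of fuzzy sets are the pointwise $\vee$, $\wedge$, and $\le$. The *support* of $A$ is $\{x:A(x)>0\}$, and $\mathrm{height}(A)=\bigvee_x A(x)$. The fuzzy set with value $c$ at $x$ and $0$ elsewhere is written $c/x$.

For $\lambda\in[0,1]$, the *scale product* $\lambda\cdot A$ is given by $(\lambda\cdot A)(x)=\lambda\wedge A(x)$. It satisfies

$$\lambda\cdot(A\cup B)=\lambda\cdot A\cup\lambda\cdot B,\qquad \lambda\cdot(\mu\cdot A)=\mu\cdot(\lambda\cdot A),\qquad \lambda\cdot A\subseteq A. \tag{1}$$

### B. Nets Labeled by Words

Fix a finite set $\Sigma$ of symbols. A *word* is a fuzzy subset of $\Sigma$.

*Definition 1 ([2]):* An *FPNCW* is a tuple $\widetilde{\mathcal N}=(P,T,I,O,\alpha,\beta,M_0,M_1,\widetilde\Sigma,l)$ with the following components.

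1) $P$ and $T$ are finite sets of *places* and *transitions*.
2) $I\subseteq P\times T$ and $O\subseteq T\times P$ are sets of arcs. The *input places* and *output places* of $t$ form the sets $I(t)=\{p:(p,t)\in I\}$ and $O(t)=\{p:(t,p)\in O\}$.
3) $\alpha:T\to(0,1]$ gives the thresholds, and $\beta:O\to(0,1]$ gives the output weights.
4) $M_0,M_1\in\mathcal F(P)$ are the initial and final markings.
5) $\widetilde\Sigma$ is a finite set of words, and $l:T\to\widetilde\Sigma$ labels the transitions.

Any $M\in\mathcal F(P)$ is called a *marking*. A missing arc has weight zero, that is, $\beta(t,p)=0$ for $(t,p)\notin O$. The output weights of $t$ thus form a fuzzy set $D_t\in\mathcal F(P)$, with $D_t(p)=\beta(t,p)$, whose support is $O(t)$.

*Definition 2 ([2]):* Put $\mu_{M,t}=\bigwedge_{p\in I(t)}M(p)$. The transition $t$ is *enabled* at $M$ if $\mu_{M,t}\ge\alpha(t)$. The *state transition function* $f$ is defined at $(M,t)$ exactly in this case, and then

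$$f(M,t)(p)=\begin{cases}M(p)\vee(\mu_{M,t}\wedge\beta(t,p)),&\text{if }p\notin I(t)\\ \mu_{M,t}\wedge\beta(t,p),&\text{if }p\in I(t)\cap O(t)\\ 0,&\text{if }p\in I(t)\setminus O(t).\end{cases} \tag{2}$$

For a string $s\in T^*$, let $l(s)$ be its string of labels. Let $f(M,s)$ be the result of firing its transitions in order, provided that each is enabled in its turn. For the empty string $\epsilon$, we have $f(M,\epsilon)=M$. A string $S\in\widetilde\Sigma^*$ is accepted from $M$ to the degree

$$L^M(S)=\bigvee\big\{\mathrm{height}(f(M,s)\cap M_1): l(s)=S,\ f(M,s)\text{ is defined}\big\}. \tag{3}$$

The *language* of the net is $L_{\widetilde{\mathcal N}}=L^{M_0}$. In [2] the union over $s$ is taken inside the height, which gives the same number.

## III. THE EXTENSION TO MORE WORDS

Throughout this section, $\widetilde{\mathcal N}$ is an FPNCW and $\widetilde\Sigma'\supseteq\widetilde\Sigma$ is a finite set of words, with $\widetilde\Sigma'\setminus\widetilde\Sigma=\{W'_1,\ldots,W'_r\}$. The first two subsections recall the construction of [2], and the third states the theorem.

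### A. The Rule Base

Consider finitely many rules, of which the $u$th reads

IF $x_1$ is $A_{u1}$ AND $\cdots$ AND $x_m$ is $A_{um}$, THEN $y$ is $B_u$.

From the fact "$x_1$ is $A'_1$ AND $\cdots$ AND $x_m$ is $A'_m$," *Mamdani inference* draws the conclusion "$y$ is $B'$," where

$$B'(y)=\bigvee_u\bigwedge_{v=1}^m\bigvee_{x}\big[A_{uv}(x)\wedge A'_v(x)\wedge B_u(y)\big]. \tag{4}$$

Each $t\in T$ supplies one rule $\mathrm R_t$. Its antecedents are "$p$ is $1/p$" for every $p\in I(t)$, together with "the label is $l(t)$." Its consequent is "the next state distribution is $D_t$."

### B. Construction of the Extended Net

Partition $T$ into classes $T_1,\ldots,T_k$ according to the set of input places, and let $J_i$ be the common set of input places in $T_i$. Put

$$T_{ij}=\{t\in T_i:\mathrm{height}(l(t)\cap W'_j)>0\}.$$

This set is written $T(\mathfrak R_{ij})$ in [2].

The extended net $\widetilde{\mathcal N}'=(P,T',I',O',\alpha',\beta',M_0,M_1,\widetilde\Sigma',l')$ retains every $t\in T$ with its arcs, threshold, weights, and label. For each nonempty $T_{ij}$, it has one further transition $t'=t'_{ij}$, specified as follows.

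Step 1) Set $l'(t')=W'_j$, $I'(t')=J_i$, and $O'(t')=\bigcup_{t\in T_{ij}}O(t)$.

Step 2) Set $\alpha'(t')=\bigvee_{t\in T_{ij}}\alpha(t)$.

Step 3) Apply (4) to the rules $\mathrm R_t$, $t\in T_{ij}$, and to the fact "$p$ is $1/p$ for every $p\in J_i$, and the label is $W'_j$." If $B'$ is the conclusion, set $\beta'(t',p)=B'(p)$ for $p\in O'(t')$.

### C. Behavior of the Extended Net

Let $f'$ be the state transition function of $\widetilde{\mathcal N}'$. The following is Theorem 1 of [2], together with the description of the domain of $f'$ that precedes it there.

*Theorem 1:* Let $M$ be any marking and let $t'\in T'$.

1) If $t'\in T$, then $f'(M,t')$ is defined exactly when $f(M,t')$ is, and the two are equal.
2) If $t'=t'_{ij}$, then $f'(M,t')$ is defined exactly when $f(M,t)$ is defined for all $t\in T_{ij}$. In that case, with $h_t=\mathrm{height}(l(t)\cap W'_j)$,

$$f'(M,t')(p)=\begin{cases}M(p)\vee\displaystyle\bigvee_{t\in T_{ij}}\big[h_t\wedge f(M,t)(p)\big],&\text{if }p\notin I'(t')\\[3mm] \displaystyle\bigvee_{t\in T_{ij}}\big[h_t\wedge f(M,t)(p)\big],&\text{if }p\in I'(t').\end{cases} \tag{5}$$

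*Proof:* Given in Appendix I. ∎

In particular, the extension is faithful on the old words.

*Corollary 1:* $L_{\widetilde{\mathcal N}'}(S)=L_{\widetilde{\mathcal N}}(S)$ for every $S\in\widetilde\Sigma^*$.

*Proof:* Given in Appendix I. ∎

A small example shows the role of the untouched tokens.

*Example 1:* Let $P=\{p_1,p_2,p_3,p_4\}$ and $\Sigma=\{a,b\}$. Take two transitions $t_1,t_2$, both with input places $p_1,p_2$ and threshold $0.5$, and let

$$l(t_1)=1/a,\quad D_{t_1}=[0,0.9,0.3,0],\qquad l(t_2)=1/b,\quad D_{t_2}=[0,0,0.8,0.2].$$

Add the word with value $0.4$ at $a$ and $0.6$ at $b$. Then $h_{t_1}=0.4$ and $h_{t_2}=0.6$, and the new transition $t'$ has output weights $[0,0.4,0.6,0.2]$. At $M=[0.5,1,0,0.7]$, rule (2) gives

$$\begin{aligned}0.4\cdot f(M,t_1)&=[0,0.4,0.3,0.4],\\ 0.6\cdot f(M,t_2)&=[0,0,0.5,0.6],\\ f'(M,t')&=[0,0.4,0.5,0.7].\end{aligned}$$

The union of the first two vectors agrees with the third except at $p_4$, where scaling has lowered a token that no transition consumed. Joining with the untouched tokens $K=[0,0,0,0.7]$ restores it.

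## IV. LANGUAGE EXPRESSIVENESS OF NETS AND AUTOMATA

We turn to the remaining results of [2], which compare nets with automata.

*Definition 3 ([3]):* A *fuzzy automaton for computing with words* (FACW) is a tuple $\mathcal A=(Q,\widetilde\Sigma,\delta,q_0,F)$. Here $Q$ is a finite set of states, $\widetilde\Sigma$ is a set of words, $\delta:Q\times\widetilde\Sigma\to\mathcal F(Q)$, $q_0\in Q$, and $F\in\mathcal F(Q)$.

Each word $W$ determines a matrix with entries $\delta(q,W)(q')$. For $S\in\widetilde\Sigma^*$, let $\delta(q,S)$ be row $q$ of the max-min product of these matrices along $S$, with $\delta(q,\epsilon)=1/q$. Put $L_q(S)=\mathrm{height}(\delta(q,S)\cap F)$. The *language* of $\mathcal A$ is $L_{\mathcal A}=L_{q_0}$.

We keep both constructions of [2]. Instead of matching runs of the automaton with firing sequences in both directions, we compare the recursions satisfied by $L_q$ and $L^M$. This is the familiar method of derivatives [1]; the $L_q$ are the right fuzzy languages of [6].

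Let $\mathcal A$ be an FACW with $\widetilde\Sigma$ finite. Let $\theta$ be the least positive value $\delta(q,W)(q')$, or $1$ if there is none. The net $\widetilde{\mathcal N}_{\mathcal A}$ has $P=Q$, $M_0=1/q_0$, and $M_1=F$. Whenever $\delta(q,W)(q')>0$, it has a transition $t_{(q,W,q')}$ with sole input place $q$, sole output place $q'$, label $W$, threshold $\theta$, and output weight $\delta(q,W)(q')$.

*Proposition 1:* For every FACW $\mathcal A$ with a finite set of words, $L_{\widetilde{\mathcal N}_{\mathcal A}}=L_{\mathcal A}$.

*Proof:* Given in Appendix I. ∎

*Remark 1:* We do not need the convention of [2] that nets have no isolated nodes. If $\widetilde\Sigma\ne\emptyset$, it can be imposed on $\widetilde{\mathcal N}_{\mathcal A}$ by adding an unmarked place and a transition from that place to all the others. This transition is never enabled, so the language is unchanged.

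In the other direction, let $\widetilde{\mathcal N}$ be an FPNCW. The states of $\mathcal A_{\widetilde{\mathcal N}}$ are the reachable markings $f(M_0,s)$, its initial state is $M_0$, and $F(M)=\mathrm{height}(M\cap M_1)$. The value $\delta(M,W)(M')$ is $1$ if $M'=f(M,t)$ for some $t$ with label $W$, and is $0$ otherwise. This is the reachability graph of the net [8], with final degrees of the kind used to determinize fuzzy automata in [5].

*Proposition 2:* For every FPNCW $\widetilde{\mathcal N}$, the automaton $\mathcal A_{\widetilde{\mathcal N}}$ has finitely many states, and $L_{\mathcal A_{\widetilde{\mathcal N}}}=L_{\widetilde{\mathcal N}}$.

*Proof:* Given in Appendix I. ∎

## V. DISCUSSION

The three cases of the original proof come from the three lines of the firing rule (2). Once the untouched tokens are given a name, (2) and (5) each become a single equation between fuzzy sets, and the laws (1) lead from one to the other. The computation never asks which of the old transitions have a given place as an output, so the auxiliary set of transitions in [2] disappears as well.

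The proof also uses less algebra. The first case in [2] relies on the law $a\vee(b\wedge c)=(a\vee b)\wedge(a\vee c)$. No $t$-norm $*$ other than the minimum can replace $\wedge$ in this law. Indeed, taking $b=c=0$ gives $a=a*a$, and then $a=a*a\le a*b\le a$ whenever $a\le b$.

By contrast, (1) holds for the scale product $(\lambda\cdot A)(x)=\lambda*A(x)$ of every $t$-norm. The first law follows from monotonicity, the second from commutativity and associativity, and the third from $\lambda*a\le1*a=a$. Suppose, then, that firing uses $\mu_{M,t}*\beta(t,p)$ in (2), and that the conclusion in Step 3 is $B'(p)=\bigvee_{t\in T_{ij}}h_t*D_t(p)$, with arcs of weight zero omitted. The same computation proves Theorem 1 with $h_t*f(M,t)(p)$ in (5). This covers, for instance, the product and Łukasiewicz $t$-norms (see [9] for background). We make no such claim for Section IV, whose arguments use the fact that $\wedge$ creates no new values.

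## APPENDIX I

*Proof of Theorem 1:* An old transition keeps all the data that enter Definition 2, which gives 1).

For 2), let $t$ range over $T_{ij}$. The transition $t'$ and all the $t$ have the input set $J_i$, so they share the value $\mu=\bigwedge_{p\in J_i}M(p)$. Since $\alpha'(t')=\bigvee_t\alpha(t)$, the transition $t'$ is enabled exactly when all the $t$ are. Assume that this is so.

Let $K$ be the marking that is $0$ on $J_i$ and agrees with $M$ elsewhere, and write $D_{t'}(p)=\beta'(t',p)$. As missing arcs have weight zero, rule (2) reads

$$f(M,t)=K\cup\mu\cdot D_t,\qquad f'(M,t')=K\cup\mu\cdot D_{t'}. \tag{6}$$

In (4), the innermost supremum equals $\mathrm{height}(A_{uv}\cap A'_v)\wedge B_u(y)$. For the rule $\mathrm R_t$, this height is $1$ at each place antecedent and $h_t$ at the label. Hence $B'=\bigcup_t h_t\cdot D_t$. Since every $h_t$ is positive, $B'$ has support $O'(t')$, and so

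$$D_{t'}=\bigcup_t h_t\cdot D_t. \tag{7}$$

Now apply (1), (6), and (7), noting that $K$ absorbs each $h_t\cdot K$:

$$\begin{aligned}K\cup\bigcup_t h_t\cdot f(M,t)&=K\cup\bigcup_t\big[h_t\cdot K\ \cup\ \mu\cdot(h_t\cdot D_t)\big]\\ &=K\cup\mu\cdot\bigcup_t h_t\cdot D_t\\ &=f'(M,t').\end{aligned}$$

Evaluated at a place $p$, this is (5). ∎

*Proof of Corollary 1:* The labels of the new transitions lie outside $\widetilde\Sigma$. A string of transitions labeled by $S\in\widetilde\Sigma^*$ therefore lies in $T^*$, and by 1) of Theorem 1 it makes the same contribution to (3) in both nets. ∎

The two propositions follow from a pair of recursions. For an automaton, associativity of the max-min matrix product gives

$$L_q(\epsilon)=F(q),\qquad L_q(WS)=\bigvee_{q'\in Q}\big[\delta(q,W)(q')\wedge L_{q'}(S)\big]. \tag{8}$$

For a net, grouping the strings in (3) by their first transition gives

$$L^M(\epsilon)=\mathrm{height}(M\cap M_1),\qquad L^M(WS)=\bigvee_t L^{f(M,t)}(S), \tag{9}$$

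where $t$ ranges over the transitions with label $W$ that are enabled at $M$.

*Proof of Proposition 1:* We show by induction on the length of $S$ that

$$L^{c/q}(S)=c\wedge L_q(S)\qquad\text{for all }q\in Q\text{ and }c\in[\theta,1].$$

For $S=\epsilon$, both sides are $c\wedge F(q)$. Since $c\ge\theta>0$, the transitions with label $W$ enabled at $c/q$ are precisely the $t_{(q,W,q')}$. Such a transition leads to $c'/q'$, where $c'=c\wedge\delta(q,W)(q')\ge\theta$. By (9), the induction hypothesis, and (8),

$$L^{c/q}(WS)=\bigvee_{q'\in Q}\big[c\wedge\delta(q,W)(q')\wedge L_{q'}(S)\big]=c\wedge L_q(WS),$$

where the states with $\delta(q,W)(q')=0$ contribute nothing. Now take $c=1$ and $q=q_0$. ∎

*Proof of Proposition 2:* Rule (2) uses only maxima and minima, so each entry of a reachable marking is $0$, a value of $M_0$, or a value of $\beta$. There are thus finitely many reachable markings. For $\mathcal A_{\widetilde{\mathcal N}}$, recursion (8) at the state $M$ is exactly recursion (9). Hence $L_M=L^M$ for every reachable $M$, and in particular for $M=M_0$. ∎
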